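# Towards the Limits of Federated Learning on Time-Evolving Data: Uncorrelated Drift Makes Stationary Points Exponentially Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Federated Learning (CFL) models changing client data by a time drift in the gradients, and limits the dependence between rounds by bounding the correlations of this drift. For smooth non-convex objectives and independent rounds, polynomially many samples yield a point with gradient norm at most $\epsilon$. It is natural to expect the same when correlations decay quickly.

We show that this expectation is false. With $N$ clients, $T$ rounds and correlations at most $\alpha^{|s-t|}$, the dimension-free minimax squared gradient norm is $\Theta(1/\log n)$, where $n=N(1+(1-\alpha)T)$. The sample complexity is therefore $\exp(\Theta(\epsilon^{-2}))$. The lower bound covers learners that store every past objective exactly and have unlimited computation. For every fixed $k$, it persists when the objectives are identically distributed and $k$-wise independent, with bounded drift. Under the correlation bound we also locate the transition in the dimension $d$: the rate is polynomial for $d\le n^{1-\Omega(1)}$ and logarithmic for $d\ge n\log n$.

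## 1 Introduction

In Federated Learning (FL), the data held by a client rarely stay fixed during training. Guo, Lin and Tang (2021) describe this by adding a zero-mean *time drift* to each client's gradient. Their CFL framework retains approximations of past local objectives so that the drifts average out.

Successive local data sets are usually dependent. Their Section 4.3 therefore replaces independence by bounds on the correlation between the drifts of two rounds. It states polynomial rates for uniformly bounded correlations, and leaves open the rate for geometrically decaying ones. Such assumptions are attractive because they concern only pairs of rounds. Geometric decay also makes the averaged gradient at any fixed model as accurate as an average of about $n$ independent samples.

We ask what this accuracy buys for non-convex objectives, the case relevant to neural networks. The answer is about $\log n$ steps of gradient descent. Each step can double the distance between the empirical and population trajectories, and we prove that no use of the data avoids the resulting loss.

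Our contributions are as follows.

- We determine the dimension-free minimax rate of non-convex CFL under geometrically correlated drift. It is $\Theta(1/\log n)$. Once $T\ge\log n$, a method that retains no past objective attains it.
- We prove that $k$-wise independent, identically distributed objectives require $\exp(\Omega(\epsilon^{-2}/k))$ samples. To our knowledge, this is the first super-polynomial sample lower bound for stationary points with smooth losses and bounded, unbiased, uncorrelated gradient noise.
- We show that under the correlation bound the sample complexity is linear in the dimension, up to factors polynomial in $1/\epsilon$ and $\log d$, until it reaches the exponential ceiling.

## 2 Related Work

### 2.1 Non-convex Optimization with Independent Data

SGD finds an $\epsilon$-stationary point from $O(\epsilon^{-4})$ samples (Ghadimi and Lan, 2013). For smooth losses, variance reduction needs $O(\epsilon^{-3})$ (Fang et al., 2018). Arjevani et al. (2019) prove corresponding lower bounds for gradient oracles. For learners that see whole functions, the model of Foster et al. (2019), they prove an $\Omega(\epsilon^{-2})$ bound. The exponential bound of Kornowski (2026) concerns a different setting: deterministic local queries to non-smooth functions.

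### 2.2 Optimization with Dependent Data

Polynomial rates are known under mixing conditions (Duchi et al., 2011; Dorfman and Levy, 2022; Sarkar et al., 2026). These control a future sample given the *entire* past. Correlated noise has also been treated when it is additive (Koloskova et al., 2023) and when the problem is affine (Khodadadian, 2026).

Bassily and Freund (2016) and Kontorovich et al. (2022) answer adaptive queries assuming only that each fixed query concentrates. The failure probability in the latter bound grows exponentially with the number of queries. We show that an exponential loss is unavoidable for the single task of finding a stationary point. Ahn et al. (2022) study the sensitivity of convex optimization to gradient errors, and find polynomial dependence.

### 2.3 Borrowed Tools

Our chain of gated links and its squashing map follow Carmon et al. (2017). Coordinates missed by every sample appear in Shalev-Shwartz et al. (2009). We also use polynomial $k$-wise independent families (Joffe, 1974), random Fourier features (Rahimi and Recht, 2007), and nearest-point projection near a manifold (Federer, 1959). The upper bounds use the expansion recursion of Hardt et al. (2015) and a change of measure for noisy gradient descent, as in Abbe and Sandon (2020).

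The new ingredient is a smooth link that doubles a vector of angles without knowing all of them, and whose expectation nevertheless points to the correct vector.

## 3 Continual Federated Learning Framework

### 3.1 Formulation

In round $t\le T$, client $i\le N$ holds a random objective $f_{t,i}:\mathbb R^d\to\mathbb R$ with mean $f_i$. The global objective is $f=\frac1N\sum_i f_i$.

A *learner* is any measurable, possibly randomized, map from the functions $(f_{t,i})$ to a model $\hat\omega$. This includes FedAvg and every CFL method, even with zero information loss. An *instance* is a joint law of the objectives.

### 3.2 Gradient Noise Model and Assumptions

The time drift is $\xi_{t,i}(\omega)=\nabla f_{t,i}(\omega)-\nabla f_i(\omega)$. We set the smoothness, the initial gap and the drift variance to one.

**Assumption 1 (Smoothness).** Each $\nabla f_{t,i}$ is $1$-Lipschitz, and $f(0)-\inf f\le1$.

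**Assumption 2 (Correlated time drifts).** For some $\alpha\in[0,1)$ and every fixed $\omega$,
$$\mathbb E\langle\xi_{s,i}(\omega),\xi_{t,i'}(\omega)\rangle\le\alpha^{|s-t|}\,\mathbf 1\{i=i'\}\qquad(0^0=1).$$

For one client, this is Assumption 7 of Guo et al. with $D=1$ and $A=0$. Define the effective sample size
$$n=N\bigl(1+(1-\alpha)T\bigr).$$

**Remark 3.1.** Guo et al. write their expectations as conditional on $\omega$. We read this as a statement about each fixed model, which makes it a property of the data. Conditioning on a random iterate would instead restrict the data and the algorithm jointly.

**Definition 3.2 (Minimax error).** $\mathcal E$ is the infimum of the numbers $\epsilon^2$ for which some learner achieves $\|\nabla f(\hat\omega)\|\le\epsilon$ with probability at least $1/2$ on every instance in $\mathbb R^d$ that satisfies Assumptions 1 and 2.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

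## 4 Theoretical Results

| Dependence | Dimension | Sufficient | Necessary |
|---|---|---|---|
| Independent (Fang et al.; Arjevani et al.) | unrestricted | $O(\epsilon^{-3})$ | $\Omega(\epsilon^{-2})$ |
| $k$-wise independent, $k\ge2$ (ours) | unrestricted | $\exp(O(\epsilon^{-2}))$ | $\exp(\Omega(\epsilon^{-2}/k))$ |
| Assumption 2 (ours) | unrestricted | $\exp(O(\epsilon^{-2}))$ | $\exp(\Omega(\epsilon^{-2}))$ |
| Assumption 2 (ours) | $d_0\le d\le e^{c/\epsilon^2}$ | $O(d\epsilon^{-4})$ | $\Omega(d\epsilon^{-2}/\log^2d)$ |

*Table 1: Effective sample size for reaching $\|\nabla f\|\le\epsilon$ with access to whole objectives.*

### 4.1 Minimax Rate under Correlated Time Drifts

**Theorem 4.1 (Minimax rate).** There is an absolute constant $d_0$ such that, for all $N,T,\alpha$ with $n\ge2$ and all $d\ge d_0$,
$$c\min\Bigl\{\frac1{\log n},\ \frac{d}{n\log^2d}\Bigr\}\ \le\ \mathcal E\ \le\ C\min\Bigl\{\frac1{\log n},\ \sqrt{\frac dn}\Bigr\}.$$
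In particular, $\mathcal E=\Theta(1/\log n)$ whenever $d\ge\max\{d_0,n\log n\}$.

Two simple methods give the upper bound. Both start at $\omega_0=0$ and output a uniformly random element of $\omega_0,\dots,\omega_{m-1}$. Write $g=\frac1{NT}\sum_{t,i}\nabla f_{t,i}$.

**Proposition 4.2 (Upper bounds).** Suppose that Assumptions 1 and 2 hold and $n\ge2$.

(a) Let $m=\lceil\frac14\log_2n\rceil$ and $\omega_{j+1}=\omega_j-g_j(\omega_j)$. Take either $g_j=g$ or, if $T\ge m$, the average gradient over the $j$-th of $m$ consecutive windows of $\lfloor T/m\rfloor$ rounds. Then $\mathbb E\|\nabla f(\hat\omega)\|^2\le C/\log n$. This remains true if each gradient evaluation has an arbitrary error (information loss) of norm at most $R\le n^{-1/2}$.

(b) Let $m=\lfloor\frac1{20}\sqrt{n/d}\rfloor$ and $\omega_{j+1}=\omega_j-g(\omega_j)+\nu_j$, with independent $\nu_j\sim\mathcal N(0,I/(md))$. Output $0$ if $m=0$. Then $\|\nabla f(\hat\omega)\|^2\le C\sqrt{d/n}$ with probability at least $9/10$.

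**Remark 4.3.** The windowed method keeps only a model and a running gradient average. Thus, when $d\ge n\log n$ and $T\ge\log n$, perfect memory improves the worst-case error by at most a constant factor.

### 4.2 Lower Bound under Limited Independence

Assumption 2 is a one-sided bound on second moments. The next theorem shows that the obstruction survives much stronger assumptions.

**Theorem 4.4 ($k$-wise independent drifts).** Let $k\ge2$ and $NT\ge2$. There is a dimension $d\le(NT)^{Ck}$ in which, for every learner, some instance has the following properties.

1. The $NT$ objectives are identically distributed, and any $k$ or fewer are mutually independent as random functions.
2. Assumption 1 holds, and $\|\xi_{t,i}(\omega)\|\le1$ surely for all $\omega$.
3. With probability at least $9/10$,
$$\|\nabla f(\hat\omega)\|^2\ge\frac{c}{k\log(NT)}.$$

**Remark 4.5.** A dimension-free polynomial sample bound therefore requires $k=\Omega(\epsilon^{-2}/\log(1/\epsilon))$. Conversely, $k=O(\epsilon^{-3})$ suffices, by running the method of Fang et al. on $k$ of the objectives.

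**Remark 4.6.** In Theorem 4.4, the correlations between distinct rounds are exactly zero. The polynomial non-convex rate stated in Section 4.3.1 of Guo et al. therefore cannot hold under the fixed-model reading of Remark 3.1, even without information loss.

### 4.3 Discussion: The Hard Instance

The global objective hides a vector $\theta$ of $M$ angles, each of size about $M^{-1/2}$. It has $m=O(\log M)$ levels, and at any approximate stationary point level $j$ must encode $2^j\theta$. At the last level each angle ranges over the whole circle, so the learner needs information about *every* angle. Rescaling a chain of length $m$ gives $\epsilon^2\asymp1/m$, so $M=\exp(\Theta(\epsilon^{-2}))$.

Each local objective is built without using a small random subset of the angles. It reads the missing values from the model at level $j$, doubles them, and passes them to level $j+1$. Its expectation still pushes toward the true encoding. However, $k$-wise independent subsets can all contain a common angle once $M\ge(NT)^{Ck}$. The data then say nothing about that angle.

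## 5 Conclusion and Future Work

Decaying correlations make averaged gradients accurate at each fixed model, but in high dimension they guarantee only a logarithmic rate for non-convex training. Polynomial guarantees need a further hypothesis, such as mixing relative to the whole past or an effective sample size well above the dimension.

Two gaps remain. We do not know whether the factor $k$ in Theorem 4.4 can be removed when $k$ grows. For $d\ll n$, the squared error lies between $d/n$, up to logarithms, and $\sqrt{d/n}$. Our constants are also far from optimized.

## Appendix A: Techniques

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and give $\mathbb T^M$ its flat Euclidean distance. Derivatives are measured in operator norm as multilinear maps. No constant below depends on any dimension.

Call a smooth map $\phi$ from $\mathbb T^M$ to the unit sphere of $\mathbb R^\ell$ *regular* if
$$\|\nabla^a\phi\|\le4\quad(a=1,2,3),\qquad\|\phi(y)-\phi(y')\|\ge\tfrac1{16}\min\{1,\operatorname{dist}(y,y')\}.\tag{1}$$
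Regularity is preserved by rotating the image and by fixing some coordinates of $y$. We allow $M=0$, in which case the torus is a point.

**Lemma A.1 (Regular tori).** For all sufficiently large $M$, there is a regular map with $\ell=2M^7$.

*Proof.* Let $G\in\{-1,0,1\}^M$ have independent entries with probabilities $\frac14,\frac12,\frac14$. For a unit vector $v$ we have $\mathbb E\langle G,v\rangle^2=\frac12$, and Khintchine's inequality gives $\mathbb E\langle G,v\rangle^6\le15$. For $y\in[-\pi,\pi]^M$,
$$\mathbb E\cos\langle G,y\rangle=\prod_l\cos^2(y_l/2)\le e^{-\|y\|^2/4}.$$

Draw $P=M^7$ copies of $G$, and write $\hat{\mathbb E}$ for their empirical mean. By Hoeffding's inequality and a union bound, the following both hold with positive probability when $M$ is large:

- all $M^2+M^6$ coordinate moments of orders $2$ and $6$ are within $M^{-3}$ of their means;
- $\hat{\mathbb E}\cos\langle G,y\rangle$ is within $1/M$ of its mean at all $M^M$ points of the grid of mesh $2\pi/M$.

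Fix such a draw and put $\phi(y)=P^{-1/2}(e^{\mathrm i\langle G_p,y\rangle})_{p\le P}\in\mathbb C^P$. Unit vectors satisfy $\|v\|_1\le\sqrt M$, so $\hat{\mathbb E}\langle G,v\rangle^6\le16$ and $\hat{\mathbb E}\langle G,v\rangle^2\ge\frac14$. Hölder's inequality gives the derivative bounds in (1).

Let $\lambda=\operatorname{dist}(y,y')$. If $\lambda\le\frac18$, Taylor's theorem gives $\|\phi(y)-\phi(y')\|\ge\lambda/2-2\lambda^2\ge\lambda/4$.

Suppose $\lambda>\frac18$. The true and empirical cosine averages are $4$-Lipschitz, and every point is within $\pi/\sqrt M$ of the grid. Hence, for large $M$,
$$\hat{\mathbb E}\cos\langle G,y-y'\rangle\le e^{-1/256}+\frac1M+\frac{8\pi}{\sqrt M}\le1-\frac1{512}.$$
Therefore $\|\phi(y)-\phi(y')\|^2=2-2\hat{\mathbb E}\cos\langle G,y-y'\rangle\ge1/256$. ∎

Fix the constants
$$\bar r=10^{-6},\qquad r=10^{-9},\qquad\gamma=r^2/16,\qquad b=13/\gamma^2.$$
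Fix also a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1-2\gamma]$ and $1$ on $[1-\gamma,\infty)$.

Let $\phi,\phi'$ be regular maps on the same torus, and let $u,u'$ lie in the open unit ball $\mathbb B\subset\mathbb R^\ell$. Put
$$H(y,u,u')=\psi(\langle\phi(y),u\rangle)\,\bigl(1+\langle\phi'(2y),u'\rangle\bigr).$$
The *link* from $\phi$ to $\phi'$ is $h(u,u')=H(y(u),u,u')$, where $y(u)$ maximizes $\langle\phi(y),u\rangle$.

Given a base point $y_0$, the *ideal link* is $h^0=H(y_0,\cdot,\cdot)$. The link $h$ itself does not use $y_0$. We compare the two through the *exposure* of $u$ to $(\phi,y_0)$:
$$\rho(u)=\|\nabla\phi(y_0)^\top u\|+\mathbf 1\bigl\{\operatorname{dist}(u,\operatorname{im}\phi)<r,\ \|u-\phi(y_0)\|>\bar r\bigr\}.$$
Let $\rho'$ denote the exposure to $(\phi',2y_0)$.

**Lemma A.2 (Links).** The function $h$ is well defined and smooth on $\mathbb B^2$. It satisfies $0\le h\le2$ and $\|\nabla h\|,\|\nabla^2h\|\le C$. Moreover,
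$$\|\nabla h(u,u')-\nabla h^0(u,u')\|\le C\bigl(\rho(u)+\rho'(u')\bigr).\tag{2}$$

*Proof.* If $\langle\phi(y),u\rangle\ge1-2\gamma$, then $\|\phi(y)-u\|\le2\sqrt\gamma=r/2$. So $h$ and $h^0$ vanish whenever $\operatorname{dist}(u,\operatorname{im}\phi)>r/2$. It suffices to work on the open set $U$ where this distance is less than $r$.

Let $\Lambda(y)=\frac12\|\phi(y)-u\|^2$. Since $\|\phi\|=1$, its minimizers are the maximizers of $\langle\phi(y),u\rangle$, and $\nabla\Lambda=-\nabla\phi^\top u$. By (1), $\|\nabla\phi[v]\|\ge\|v\|/16$, so
$$\nabla^2\Lambda(y)\succeq\bigl(2^{-8}-4\|\phi(y)-u\|\bigr)I.$$

Suppose that $\phi(y_1)$ and $\phi(y_2)$ are both within $\bar r$ of $u$. Then $\operatorname{dist}(y_1,y_2)\le32\bar r$. On the shortest segment between them, $\|\phi-u\|\le129\bar r$ and hence $\nabla^2\Lambda\succeq2^{-9}I$. It follows that
$$\operatorname{dist}(y_1,y_2)\le2^9\|\nabla\Lambda(y_1)-\nabla\Lambda(y_2)\|.\tag{3}$$

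For $u\in U$, the minimizer $y(u)$ is therefore unique and nondegenerate. It is continuous by compactness, and smooth by the implicit function theorem. Differentiating $\nabla\phi(y(u))^\top u=0$ once and twice gives
$$\|\nabla y\|\le2^{11},\qquad\|\nabla^2y\|\le2^9\bigl(4\|\nabla y\|^2+8\|\nabla y\|\bigr).$$
By (1), the first and second derivatives of $H$ are bounded. The chain rule now gives the bounds on $h$.

If $u\in U$ and $\|u-\phi(y_0)\|>\bar r$, then $\rho(u)\ge1$, and (2) follows because both gradients are bounded. Otherwise (3) gives $\operatorname{dist}(y(u),y_0)\le2^9\rho(u)$. Direct differentiation gives $\|\nabla_yH(y_0,u,u')\|\le C(\rho(u)+\rho'(u'))$. Since $\nabla H$ is Lipschitz in $y$,
$$\|\nabla h-\nabla h^0\|\le\|\nabla_{u,u'}H(y(u))-\nabla_{u,u'}H(y_0)\|+\|\nabla y\|\,\|\nabla_yH(y(u))\|\le C\bigl(\rho(u)+\rho'(u')\bigr).\qquad∎$$

Define the squashing map $S(x)=sx$, where $s=(1+\|x\|^2)^{-1/2}$. It maps $\mathbb R^\ell$ into $\mathbb B$, with $\nabla S=s(I-SS^\top)$ and $\|\nabla^2S\|\le6$.

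**Lemma A.3 (Forced alignment).** Let $\|v\|=1$ and $\beta\ge b$. If $\|x-\beta\nabla S(x)v\|\le1$, then $\langle v,S(x)\rangle>1-\gamma$.

*Proof.* Put $a=\langle v,S(x)\rangle$ and $\kappa=\beta s^2$. Taking inner products of $x-\beta\nabla S(x)v$ with $x$ and with $sv$ gives
$$\|x\|^2-\|x\|\le\kappa a,\qquad\kappa(1-a^2)\le2.$$
If $\kappa\le2/\gamma$, the first inequality yields $\|x\|^2\le1+4/\gamma$. Then $\beta=\kappa(1+\|x\|^2)\le12/\gamma^2$, a contradiction.

So $\kappa>2/\gamma$. The second inequality gives $a^2>1-\gamma$, and the first gives $a\ge-1/(4\kappa)>-\gamma/8$. Hence $a>\sqrt{1-\gamma}>1-\gamma$. ∎

## Appendix B: Minimax Rate of CFL

### B.1 The Chain

Let $m\ge1$, let $\phi_0,\dots,\phi_m$ be regular maps on a common torus, and let $z$ be a unit vector. Write $h_j$ for the link from $\phi_j$ to $\phi_{j+1}$. For $x=(x_0,\dots,x_m)\in(\mathbb R^\ell)^{m+1}$ and $u_j=S(x_j)$, define
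$$\Phi(x)=\tfrac12\|x\|^2-b\langle z,u_0\rangle-b\sum_{j<m}h_j(u_j,u_{j+1}).$$
Given a base point $y_0$, put $v_j=\phi_j(2^jy_0)$, and let $\rho_j$ be the exposure to $(\phi_j,2^jy_0)$.

Now let the torus, the maps, $z$ and $y_0$ be random. Call this family *$\chi$-spread* if the vectors $v_j$ are deterministic, $\|z-v_0\|\le\chi$, and $\mathbb E\rho_j(u)^2\le\chi^2$ for every $j$ and every fixed $u\in\mathbb B$.

**Lemma B.1 (Stationarity requires decoding).** There is an absolute constant $C_1$ with the following property. Take a $\chi$-spread family with $\chi\le\chi_0:=1/(2C_1)$, and let $0<\sigma\le1/(2C_1\sqrt m)$. Put
$$F(\omega)=C_1\sigma^2\,\Phi\bigl(\omega/(C_1\sigma)\bigr),\qquad f=\mathbb EF.$$
Then:

1. $\nabla F$ is $1$-Lipschitz, $f(0)-\inf f\le1$, and $\|\nabla F-\nabla f\|\le1$ everywhere.
2. $\mathbb E\|\nabla F(\omega)-\nabla f(\omega)\|^2\le2C_1^2m\chi^2\sigma^2$ for every fixed $\omega$.
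3. If $\|\nabla f(\omega)\|\le\sigma/2$, then $x=\omega/(C_1\sigma)$ satisfies $\|S(x_m)-v_m\|\le r$.

*Proof.* Each block $x_j$ enters at most two links. By Lemma A.2, for a large enough $C_1$,
$$\|\nabla^2\Phi\|\le C_1,\qquad\|\nabla\Phi(x)-x\|\le C_1\sqrt m,\qquad\Phi(0)=0,\qquad\Phi\ge-C_1m.$$
These bounds justify exchanging gradient and expectation. Since $\nabla F(\omega)=\sigma\nabla\Phi(x)$, they also give claim 1.

Put $a_j=\langle v_j,u_j\rangle$. Replacing $z$ by $v_0$ and each link by its ideal link gives the deterministic function
$$\Phi^0(x)=\tfrac12\|x\|^2-ba_0-b\sum_{j<m}\psi(a_j)(1+a_{j+1}).$$
By (2), after enlarging $C_1$, each block gradient satisfies
$$\mathbb E\|\nabla_j\Phi(x)-\nabla_j\Phi^0(x)\|^2\le C_1^2\chi^2\qquad\text{for every }x.\tag{4}$$
The variance of $\nabla\Phi(x)$ is at most its second moment about $\nabla\Phi^0(x)$. Summing (4) over the $m+1$ blocks proves claim 2.

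For claim 3, (4) and Jensen's inequality give $\|\nabla_j\Phi^0(x)\|\le\frac12+\frac12=1$ for every $j$. We have
$$\nabla_j\Phi^0=x_j-\beta_j\nabla S(x_j)v_j,\qquad\beta_j=b\bigl[\psi(a_{j-1})+\psi'(a_j)(1+a_{j+1})\bigr].$$
Here the first term in brackets is read as $1$ for $j=0$, and the second is absent for $j=m$. The second term is never negative. So $\beta_j\ge b$ if $j=0$ or $a_{j-1}>1-\gamma$.

Induction with Lemma A.3 gives $a_m>1-\gamma$. Hence $\|u_m-v_m\|^2\le2\gamma\le r^2$. ∎

### B.2 Proof of Theorem 4.4

**The instance.** Let $q_0$ be a large absolute constant. Choose a prime $q$ between $\max\{NT,q_0\}$ and twice that number. Set $M=4q^k$ and take $\phi$ from Lemma A.1. Let $m$ be the least positive integer with $8\pi2^{-m}\sqrt M\le\chi_0$. Then $m\le Ck\log(NT)$, and $d=2(m+1)M^7\le(NT)^{Ck}$.

Fix $\theta\in[0,2\pi2^{-m})^M$. For $B\subseteq[M]$, define a chain on $\mathbb T^B$ by
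$$\phi_j(y)=\phi(y,2^j\theta_{B^c}),\qquad z=\phi(0),\qquad y_0=\theta_B.$$
Then $v_j=\phi(2^j\theta)$ does not depend on $B$. Let $F_B$ be the scaled chain with $\sigma=1/(2C_1\sqrt m)$. **The function $F_B$ depends on $\theta$ only through $\theta_{B^c}$.**

Label the $NT$ objectives by distinct elements $\tau\in\mathbb F_q$. Draw independent uniform polynomials $\Pi_1,\dots,\Pi_M$ of degree less than $k$ over $\mathbb F_q$. Objective $\tau$ is $F_{B_\tau}$, where
$$B_\tau=\{l:\Pi_l(\tau)=0\}.$$
By interpolation, the sets $B_\tau$ are identically distributed and $k$-wise independent. Each contains each coordinate with probability $1/q$. This proves property 1.

**The family is spread.** First, $\|z-v_0\|\le4\|\theta\|\le\chi_0$. Now fix $j$ and $u$, and write $B=B_\tau$.

The first term of $\rho_j(u)$ is the norm of the $B$-coordinates of the fixed vector $\nabla\phi(2^j\theta)^\top u$. Its second moment is at most $16/q$.

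The indicator in $\rho_j(u)$ is identically zero unless $\|u-v_j\|>\bar r$ and some $y^*\in\mathbb T^M$ satisfies $\|\phi(y^*)-u\|<r$. In that case fix one such $y^*$, independently of $B$. By (1),
$$\lambda:=\operatorname{dist}(y^*,2^j\theta)\ge(\bar r-r)/4\ge64r.$$
If the indicator equals one, some $y\in\mathbb T^M$ that agrees with $2^j\theta$ outside $B$ satisfies $\|\phi(y)-u\|<r$. Then $\operatorname{dist}(y,y^*)\le32r\le\lambda/2$. So the coordinates in $B$ carry at least three quarters of $\lambda^2$. Their expected share is $1/q$, so this event has probability at most $4/(3q)$.

Altogether $\mathbb E\rho_j(u)^2\le35/q\le\chi_0^2$, provided $q_0$ is large. Lemma B.1 applies and gives property 2.

**One angle is never seen.** Draw $\theta$ uniformly from its cube, independently of the polynomials. With probability
$$1-(1-q^{-k})^M\ge1-e^{-4},$$
some $\Pi_J$ is the zero polynomial. Take the first such $J$. It belongs to every $B_\tau$, so no objective depends on $\theta_J$.

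Condition on the polynomials, the other coordinates of $\theta$, and the learner's randomness. Then $\hat\omega$ is fixed, while $2^m\theta_J$ is uniform on $\mathbb T$. By Lemma B.1, the event $\|\nabla f(\hat\omega)\|\le\sigma/2$ forces $\phi(2^m\theta)$ into a fixed ball of radius $r$. By (1), any two values of $2^m\theta_J$ with this property are within $32r$ of each other. The event thus has conditional probability at most $64r/(2\pi)<11r$.

Averaged over $\theta$, the learner succeeds with probability at most $e^{-4}+11r<1/50$. The same bound holds for some fixed $\theta$. Since $\sigma^2/4\ge c/(k\log(NT))$, property 3 follows. ∎

### B.3 Proof of the Lower Bound in Theorem 4.1

When only correlations are constrained, randomly rotated circles can replace the large torus. This reduces the dimension to nearly $n$.

**The chain.** Let $\ell_0$ be a large absolute constant, and put
$$\ell=\min\bigl\{\lfloor d/\log_2d\rfloor,\ \max\{\ell_0,\lceil n\rceil\}\bigr\},\qquad m=\lceil\log_2(2\pi\sqrt\ell)\rceil.$$
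For large $d_0$ we have $\ell\ge\ell_0$, $m+1\le\log_2\ell$ and $(m+1)\ell\le d$. The objectives will not depend on any leftover coordinates.

The circle $\phi^\circ(y)=(1,\cos y,\sin y,0,\dots,0)/\sqrt2$ is regular. Independently draw Haar orthogonal matrices $Q_0,\dots,Q_m$ and a uniform $\theta\in[0,2\pi2^{-m})$. Set
$$\phi_j=Q_j\phi^\circ,\qquad z=\phi_0(0),\qquad y_0=\theta.$$
An instance is indexed by $(\theta,v_0,\dots,v_m)$ and uses the conditional law of the matrices given this index.

Under that law, $W_j=Q_j(\mathbb R^3)\cap v_j^\perp$ is a uniform two-dimensional subspace of $v_j^\perp$. Hence $\mathbb E\|\operatorname{proj}_{W_j}u\|^2\le2/(\ell-1)$ for every fixed $u\in\mathbb B$.

The tangent to $\phi_j$ at $2^j\theta$ lies in $W_j$ and has norm less than one. So the first term of $\rho_j(u)$ is at most $\|\operatorname{proj}_{W_j}u\|$.

If the indicator equals one, some $p=\phi_j(y)$ satisfies $\|p-u\|<r$ and $\|p-v_j\|\ge\bar r-r$. All inner products between points of the circle are nonnegative, so
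$$\|\operatorname{proj}_{W_j}p\|^2=1-\langle p,v_j\rangle^2\ge\tfrac12\|p-v_j\|^2.$$
It follows that $\|\operatorname{proj}_{W_j}u\|\ge\bar r/2$.

Thus $\rho_j(u)\le C\|\operatorname{proj}_{W_j}u\|$ in all cases. Also $\|z-v_0\|\le\ell^{-1/2}$. The family is therefore $\chi$-spread with $\chi^2=C/\ell$, and $\chi\le\chi_0$ for large $\ell_0$.

**A pool with nonpositive correlations.** Let $n'=2\lceil10n\rceil$. Apply Lemma B.1 with
$$\sigma^2=c\,\frac{\min\{1,\ell/n\}}{\log\ell}.$$
Take $c$ small enough that the lemma applies and that its variance bound is at most $1/(4n')$.

Independently draw a uniform $\zeta\in\{\pm1\}^{n'}$ with zero sum. Using one draw of $F$, put
$$F_p(\omega)=F(\omega)+\tfrac12\zeta_p\langle e_1,\omega\rangle,\qquad p\le n'.$$
Each $F_p$ is $1$-smooth, has mean $f$, and has gradient variance at most one. For $p\ne p'$,
$$\mathbb E\langle\nabla F_p-\nabla f,\nabla F_{p'}-\nabla f\rangle\le\frac1{4n'}-\frac1{4(n'-1)}\le0.$$
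For $p>n'$, set $F_p=f$.

**Assigning objectives to rounds.** In round one, each client takes the next unused index $p$. In each later round, it independently keeps its index with probability $\alpha$, and otherwise takes the next unused one. Its objective is the corresponding $F_p$.

Different clients never share an index. One client has the same index in rounds $s$ and $t$ with probability $\alpha^{|s-t|}$. So Assumptions 1 and 2 hold. The expected number of indices used is at most $n$, so an index above $n'$ is used with probability at most $1/20$.

**The learner fails.** Return to the joint law of $\theta$ and the matrices. Condition on the matrices, the signs, the learner's randomness, and an assignment that uses no index above $n'$. Then $\hat\omega$ and $\phi_m$ are fixed, while $2^m\theta$ is uniform on $\mathbb T$. As in Section B.2, the event $\|\nabla f(\hat\omega)\|\le\sigma/2$ has probability at most $11r$.

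On some instance, the learner therefore succeeds with probability at most $1/20+11r<1/10$.

Finally, $\log\ell\le C\log n$, so $\sigma^2\ge c/\log n$ if $\ell\ge n$. If $\ell<n$, then $\ell=\lfloor d/\log_2d\rfloor$ and $\sigma^2\ge cd/(n\log^2d)$. ∎

### B.4 Proof of Proposition 4.2 and the Upper Bound in Theorem 4.1

Consider the average gradient over all clients and $T'$ consecutive rounds. Summing Assumption 2 bounds its mean squared error at any fixed point by
$$\frac1N\min\Bigl\{1,\frac2{(1-\alpha)T'}\Bigr\}\le\frac3{N(1+(1-\alpha)T')}.\tag{5}$$

**(a)** Since $\lfloor T/m\rfloor\ge T/(2m)$ when $T\ge m$, both choices of $g_j$ have mean squared error at most $\delta^2=6m/n$.

Let $\bar\omega_0=0$ and $\bar\omega_{j+1}=\bar\omega_j-\nabla f(\bar\omega_j)$. This sequence is deterministic, and the descent lemma gives $\sum_j\|\nabla f(\bar\omega_j)\|^2\le2$. Each $g_j$ is $1$-Lipschitz, so
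$$\|\omega_{j+1}-\bar\omega_{j+1}\|\le2\|\omega_j-\bar\omega_j\|+\|g_j(\bar\omega_j)-\nabla f(\bar\omega_j)\|+R.$$
By Minkowski's inequality, for $j<m$,
$$\mathbb E\|\omega_j-\bar\omega_j\|^2\le4^j(\delta+R)^2\le14m/\sqrt n.$$
Therefore $\mathbb E\|\nabla f(\hat\omega)\|^2\le4/m+28m/\sqrt n\le C/\log n$.

**(b)** If $m=0$, then $\|\nabla f(0)\|^2\le2\le40\sqrt{d/n}$. Otherwise, let $\bar\omega_j$ follow the noisy recursion with $\nabla f$ in place of $g$. This process is independent of the data, and
$$\mathbb Ef(\bar\omega_{j+1})\le\mathbb Ef(\bar\omega_j)-\tfrac12\mathbb E\|\nabla f(\bar\omega_j)\|^2+\tfrac1{2m}.$$
Its random output has expected squared gradient norm at most $3/m$. That squared norm exceeds $60/m$ with probability at most $1/20$.

Given the data, the relative entropy of this trajectory with respect to the actual one is
$$\frac{md}2\sum_{j<m}\mathbb E_{\bar\omega}\|g(\bar\omega_j)-\nabla f(\bar\omega_j)\|^2.$$
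By (5), its average over the data is at most $3m^2d/(2n)\le3/800$. Pinsker's and Jensen's inequalities bound the total variation distance between the two outputs by $1/20$. So $\|\nabla f(\hat\omega)\|^2\le60/m\le C\sqrt{d/n}$ with probability at least $9/10$.

The upper bound in Theorem 4.1 follows from (b), and from (a) with Markov's inequality. ∎
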